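# The DC Algorithm for Partial AUC Can Be Quadratically Slower than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial area under the ROC curve between false positive rates $\alpha>0$ and $\beta$ has a natural hinge surrogate that is not convex. Narasimhan and Agarwal (2016) minimize it by the concave-convex procedure (CCCP), a local method that solves one structural SVM per iteration. In this paper, we determine its worst-case number of iterations. For every fixed range and every fixed dimension $d$, the answer for $N$ training instances is $\Theta(N^{2d})$, although $O(N^d)$ structural SVMs suffice to find the *global* minimum by exhaustive search. In our example, the procedure starts at zero and then stays in a region where the objective is convex. Stopping early does not help: for $d\ge2$, the partial AUC is at most $0.1$ for $\Omega(N^{2d})$ iterations and at least $0.9$ at the end.

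This example uses the algorithm's rule for pairs that lie exactly on the margin. A second example has no such pairs. It forces $\Omega(N^{d-1})$ iterations in fixed dimension and $2^{\Omega(N)}$ in general, both for CCCP and for a variant that needs only $O(N^d)$. We also show that predicting the output of either method is PSPACE-complete.

## 1 Introduction

In screening and diagnosis, a scoring function is often judged by the area under one part of its ROC curve, between false positive rates $\alpha$ and $\beta$. When $\alpha>0$, replacing the indicators in this partial AUC by hinge losses gives a non-convex objective. Narasimhan and Agarwal [1] write it as a difference of convex (DC) functions, one for the range $[0,\beta]$ and one for $[0,\alpha]$. They then apply CCCP, which repeatedly linearizes the second function and solves the resulting structural SVM. They bound the cost of solving a structural SVM, but not the number of CCCP iterations.

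The reason to accept a local method is that it should be cheaper than a global one. Here there is a simple global method to compare with. We can try every set of negatives that a linear scorer can place in the range $[0,\alpha]$, discard that set, and solve a convex problem on the rest. With $N$ instances in $\mathbb R^d$, there are $O(N^d)$ such sets.

In this paper, we show that CCCP can take $\Omega(N^{2d})$ iterations, and that this is tight for every fixed $d$. The exponent doubles because a linearization records which positive-negative *pairs* violate the margin, in addition to which negatives are ranked highest. We use $O(N)$ instances to place $\Omega(N^2)$ margins along each coordinate. We then couple the coordinates so that crossing two margins in one of them requires a full sweep of the one below.

This suggests recording only the highest ranked negatives, a variant that we call *trimming*. It reduces the worst case to $O(N^d)$ iterations, and we show that this bound is tight to within a factor of $N$. Table 1 summarizes these results. When the dimension is unrestricted, both local methods can simulate any polynomial-space computation, whereas the decision version of global minimization is in NP.

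| Method | Upper bound | Lower bound |
|---|---|---|
| CCCP | $O(N^{2d})$ | $\Omega(N^{2d})$ |
| Trimming | $O(N^{d})$ | $\Omega(N^{d-1})$ |
| Exhaustive search (global minimum) | $O(N^{d})$ | – |

*Table 1: Worst-case number of convex programs solved, for fixed $d$ and fixed $0<\alpha<\beta\le1$.*

### 1.1 Related Work

CCCP [2] is a form of the DC algorithm, which is known to terminate on polyhedral problems [3]. Work since [1] has found convergence rates in terms of the accuracy, with matching examples [4, 5, 6]. The closest to ours is Example 3.1 of Abbaszadehpeivasti, de Klerk and Zamani [4], in which one-dimensional iterates step from kink to kink of a piecewise linear function. That function has one piece per iteration, so the running time is linear in its description. For the partial AUC, Yao, Lin and Yang [7] give a different method with a polynomial bound for reaching a nearly critical point. Hu et al. [8] apply the DC algorithm to sums of ranked losses, and our Theorems 2 and 3 cover their hinge objective as well. We know of no earlier lower bound in terms of the sample size for the algorithm of [1].

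Our constructions draw on several older ideas. The slanted box in Section 4 is in the style of Klee and Minty [9], and we view a DC step as a Bregman proximal step, as in [10]. Trimming is the analogue of the concentration step in least trimmed squares [11]. Section 5 adapts the counter of Goles and Olivos [12] for symmetric threshold networks, and Section 6 follows Orponen's use of a counter as a clock [13]. The additional requirement here is that the weights form a Gram matrix, of small rank in Section 5. For $k$-means, superpolynomial lower bounds appear in [14, 15] and PSPACE-completeness in [16].

### 1.2 Paper Organization

Section 2 describes the algorithms, and Section 3 gives upper bounds. Section 4 proves the tight lower bound, with one lemma deferred to Appendix A. Section 5 gives the lower bound without margin ties, and Section 6 the hardness result.

## 2 Preliminaries and Background

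### 2.1 Problem Setting

A sample consists of positives $x_1^+,\dots,x_m^+$ and negatives $x_1^-,\dots,x_n^-$ in $\mathbb R^d$, with repetitions allowed. Put
$$N=m+n,\quad j_\alpha=\lfloor n\alpha\rfloor,\quad j_\beta=\lceil n\beta\rceil,\quad \omega=j_\beta-j_\alpha,\quad k=\min\{j_\alpha,\omega\}.$$
We assume $k\ge1$. For a fixed range with $\alpha>0$, we have $k=\Theta(n)$.

**Partial AUC.** A vector $w$ ranks the negatives by decreasing score $w^\top x$, with ties broken by index. Let $(j)$ be the index in position $j$, and let $Z(w)$ be the set of indices in the first $j_\alpha$ positions. The empirical partial AUC is
$$\mathrm{pAUC}(w)=\frac1{m\omega}\sum_{i=1}^m\sum_{j=j_\alpha+1}^{j_\beta}\mathbb I\big(w^\top x_i^+>w^\top x^-_{(j)}\big).$$

**Hinge surrogate.** Define
$$\ell_{ij}(w)=1-w^\top(x_i^+-x_j^-),\qquad H_r(w)=\sum_{i=1}^m\sum_{j=1}^r\big(\ell_{i(j)}(w)\big)_+ .$$
The function $H_r$ is convex, since it is the largest total hinge loss of any $r$ negatives. For a regularization parameter $C>0$, the objective of [1] is a positive multiple of
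$$J(w)=\frac\lambda2\|w\|^2+H_{j_\beta}(w)-H_{j_\alpha}(w),\qquad \lambda=\frac{m\omega}{C}.$$

### 2.2 Background on DC Programming for Partial AUC

**Concave-convex procedure.** Algorithm 2 of [1] linearizes $H_{j_\alpha}$ at $w$ by selecting the pairs
$$A(w)=\{(i,j): j\in Z(w),\ \ell_{ij}(w)\ge0\}.$$
A pair exactly on the margin is therefore selected. The next iterate $w^{(t+1)}$ is the minimizer of
$$\Phi_t(w)=\frac\lambda2\|w\|^2+H_{j_\beta}(w)-\sum_{(i,j)\in A(w^{(t)})}\ell_{ij}(w).$$
This is the procedure of [1, Section 6]. The printed update there omits $C$ and part of the gradient; we use the full gradient of the selected linear function, as the accompanying description prescribes. We assume that each convex program is solved exactly.

The function $\Phi_t$ is strongly convex, is at least $J$, and equals $J$ at $w^{(t)}$. Hence $J$ strictly decreases until an iterate repeats. The *number of iterations* is the least $t$ with $w^{(t+1)}=w^{(t)}$, and we call this last iterate $w^{(\infty)}$. A stopping tolerance only truncates the sequence.

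**Exhaustive search and trimming.** For a set $Z$ of $j_\alpha$ negatives, let $J_Z$ be $\frac\lambda2\|w\|^2+H_\omega(w)$ computed with $Z$ removed from the sample. This is a structural SVM objective for a range starting at zero [1, Section 4]. The $j$-th highest score outside $Z$ is at least the $(j_\alpha+j)$-th highest overall. So $J_Z(w)\ge J(w)$, with equality when $Z=Z(w)$.

*Exhaustive search* minimizes $J_Z$ for every set of the form $Z(w)$ and returns the best solution, which minimizes $J$ globally. *Trimming* sets $w^{(t+1)}=\operatorname{argmin}J_{Z(w^{(t)})}$. It too strictly decreases $J$ until an iterate repeats.

## 3 Upper Bounds on the Number of Iterations

**Proposition 1.** *Let $d\le n$. From any starting point, CCCP takes at most $(eN^2/d)^d$ iterations. The number of trimming iterations and the number of programs in exhaustive search are each at most $3(2en/d)^d$.*

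*Proof.* Any $h\ge d$ affine functions on $\mathbb R^d$ realize at most $\sum_{i\le d}2^i\binom hi\le(2eh/d)^d$ sign vectors in $\{-,0,+\}^h$. This is the standard count of faces of a hyperplane arrangement [17].

The set $A(w)$ is determined by the signs of the functions $\ell_{ij}$ and $w^\top(x_j^--x_{j'}^-)$, of which there are $mn+\binom n2\le N^2/2$. It determines the next iterate, and the iterates up to $w^{(\infty)}$ are distinct. This proves the first bound.

The set $Z(w)$ is determined by the signs of $w^\top x_j^--\tau$, where $\tau$ is the $j_\alpha$-th highest score. After positive rescaling, $\tau\in\{-1,0,1\}$. So $Z(w)$ takes at most $3(2en/d)^d$ values. ∎

## 4 Tight Lower Bound for CCCP in $[\alpha,\beta]$

**Theorem 1.** *Let $d\ge1$, $C>0$ and $m,k\ge200d$, and put*
$$T=\Big(\frac{mk}{(200d)^2}\Big)^d .$$
*There is a sample in $\mathbb R^d$ on which CCCP, started at $w^{(0)}=0$, takes at least $T$ iterations. Moreover:*

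1. *All $w^{(t)}$ with $t\ge1$ lie in a polytope on which $J$ is convex. The limit is a local minimizer of $J$, which trimming reaches from $0$ in one step.*
2. *If $d\ge2$, then $\mathrm{pAUC}(w^{(t)})\le0.1$ for all $t\le T$, while $\mathrm{pAUC}(w^{(\infty)})\ge0.9$.*
3. *If $C\ge c_0d$, where $c_0$ is an absolute constant, the sample can be taken in the unit ball.*

Take $m$ and $n$ close to $N/2$. Together with Proposition 1, the theorem shows that the worst case is $\Theta(N^{2d})$ for every fixed $d$ and $0<\alpha<\beta\le1$. By part 2, every stopping rule either allows $T$ iterations or returns a poor scorer.

### 4.1 Walls and Stops

Set
$$q=\Big\lfloor\frac m{60d}\Big\rfloor,\quad r=\Big\lfloor\frac k{48d}\Big\rfloor,\quad M=qr,\quad K=2M,\quad\delta=\frac1{64dK^2},\quad\sigma_l=\frac{\sigma}{(8(K+2))^{d-l}},$$
where $\sigma>0$ will be sufficiently small. Then $M\ge12$ and $M\ge mk/(11520d^2)$, so $(M/3)^d\ge T$.

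The iterates will stay near the all-ones vector $\mathbf 1$. Write $z=w-\mathbf1$ and $\zeta=z/w_1$. Let $e_1,\dots,e_d$ be the standard basis. Basis vectors and coordinates with index $0$ or $d+1$ are zero.

For each *level* $l=1,\dots,d$, define *walls* $s=1,\dots,K$ by
$$L_{l,s}(w)=s\sigma_lw_1-g_{l,s}^\top z,\qquad g_{l,s}=\begin{cases}e_l&s\text{ odd},\\ e_l+2e_{l-1}&s\text{ even}.\end{cases}$$
Define a lower and an upper *stop* by
$$D_l(w)=z_l+\delta z_{l+1},\qquad U_l(w)=(K+1)\sigma_lw_1-z_l+\delta z_{l+1}.$$
Let $P$ be the set of $w$ with $w_1>0$ and $D_l(w),U_l(w)\ge0$ for all $l$.

**Lemma 1.** *For small $\sigma$, the set $P$ is a nonempty polytope on which $|\zeta_l|\le(K+2)\sigma_l$ and $D_l+U_l\le(K+2)\sigma_l w_1$. At each point of $P$, the values $L_{l,s}$ strictly increase with $s$. They are all negative if $U_l=0$, and all positive if $D_l=0$.*

*Proof.* The constraints read $-\delta\zeta_{l+1}\le\zeta_l\le(K+1)\sigma_l+\delta\zeta_{l+1}$. If the claimed bound holds for $\zeta_{l+1}$, then
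$$\delta|\zeta_{l+1}|\le8\delta(K+2)^2\sigma_l\le\sigma_l/4.$$
Both bounds follow by downward induction on $l$. Since $w=\mathbf1+\zeta/(1-\zeta_1)$, the set $P$ is a compact polytope containing $\mathbf1$.

We also have $2|\zeta_{l-1}|\le\sigma_l/4$. Thus $L_{l,s}/w_1$ is within $\sigma_l/4$ of $s\sigma_l-\zeta_l$, which gives monotonicity. Finally, $U_l=0$ implies $\zeta_l\ge(K+\frac34)\sigma_l$, and $D_l=0$ implies $\zeta_l\le\sigma_l/4$. ∎

For $w\in P$, let $p_l(w)$ be the number of walls of level $l$ that have been *passed*, meaning $L_{l,s}(w)<0$. Let $\psi(u)$ be the length of $[0,u]\cap\bigcup_{s\text{ even}}[s-1,s]$.

**Lemma 2.** *Let $C\ge80d$ and let $\sigma$ be sufficiently small. There is a sample, with norms bounded by an absolute constant, that has the following properties.*

*(a) $J$ is convex on $P$, and $Z(w)=Z(0)$ on a neighborhood of $P$. The function $H_{j_\alpha}$ is affine near any $w\in P$ with $p(w)=(K,\dots,K)$.*

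*(b) If $w^{(0)}=0$, then $w^{(1)}\in P$ and $p_d(w^{(1)})\le1$.*

*(c) If $w^{(t)}\in P$, then $w^{(t+1)}\in P$. With $p=p(w^{(t)})$ and $p'=p(w^{(t+1)})$, there are $u_l\in[0,K]$, $\mu_l\in\mathbb R$ and $f_l\in[\frac78,\frac98]$ such that*
$$u_l+\mu_l=p_l+f_l-2\Delta_{l+1},\qquad\text{where }\Delta_l=\psi(u_l)-\psi(p_l),\quad\Delta_{d+1}=0,\tag{1}$$
*and the following rules hold.*

- *(R1) $p_l'\le u_l\le p_l'+1$.*
- *(R2) If $\mu_l>0$, then $u_l=p'_l=K$. If $\mu_l<0$, then $u_l=p_l'=0$.*
- *(R3) $f_1>1$. For $l\ge2$, we have $f_l<1$ if $\mu_{l-1}=0$, and $f_l>1$ if $|\mu_{l-1}|\ge\frac12$.*

*(d) Let $d\ge2$ and $w\in P$. Then $\mathrm{pAUC}(w)\le0.1$ if $p_d(w)<M$, and $\mathrm{pAUC}(w)\ge0.9$ if $p_d(w)=K$.*

The proof is in Appendix A. Equation (1) is the optimality condition for $\Phi_t$, and it can be read as a balance of forces. Level $l$ is pushed forward with force $f_l$, and its next wall resists with force up to $1$. For $l\ge2$ the push is normally just too weak, so the level waits. When level $l-1$ presses on either stop, with force $|\mu_{l-1}|$, the slant of that stop supplies the missing force. While level $l$ leans on an even wall, the term $2\Delta_l$ drives level $l-1$ backward.

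### 4.2 Counting the Iterations

Call level $l$ *free* in a step if $\Delta_{l+1}=0$. Level $d$ is always free. For a free level, the right side of (1) is positive, so (R1) and (R2) give
$$\mu_l\ge0,\qquad u_l=\min\{K,\,p_l+f_l\},\qquad p_l'\in\{p_l,p_l+1\}.\tag{2}$$

We first show that the procedure cannot get stuck.

**Lemma 3.** *If a step from a point of $P$ has $p'=p$, then $p=(K,\dots,K)$.*

*Proof.* Suppose not. By (R1), a level with $p_l=K$ has $u_l=K$ and $\Delta_l=0$. So the highest level with $p_l<K$ is free. Let $l$ be the lowest level that is free and has $p_l<K$.

By (2) and (R2), $\mu_l=0$. Hence $u_l=p_l+f_l$, and (R1) gives $f_l\le1$. By (R3), $l\ge2$ and $|\mu_{l-1}|<\frac12$.

If $p_l+1$ were even, then $\Delta_l=f_l$. Since $u_{l-1}\ge p_{l-1}$, equation (1) would give $\mu_{l-1}\le\frac98-\frac{14}8<-\frac12$. So $p_l+1$ is odd, $\Delta_l=0$, and level $l-1$ is free. The choice of $l$ now forces $p_{l-1}=K$. But then (1) gives $\mu_{l-1}=f_{l-1}\ge\frac78$, a contradiction. ∎

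**Lemma 4.** *Suppose level $l$ is free throughout a run of consecutive steps in $P$, with $p_l\le1$ before the run and $p_l\ge M$ after it. Then the run has at least $(M/3)^l$ steps.*

*Proof.* By (2), each step increases $p_l$ by $0$ or $1$. This settles $l=1$.

Let $l\ge2$, and fix an even $s$ with $2\le s\le M-1$. Consider the step that takes $p_l$ from $s-1$ to $s$, and the later step that takes it from $s$ to $s+1$. In both, (R1) and (2) give $f_l\ge1$. Hence $\mu_{l-1}\ne0$ in both, by (R3).

In the first step $\Delta_l=1$, so $u_{l-1}+\mu_{l-1}<p_{l-1}\le K$. By (R2), this rules out $\mu_{l-1}>0$. Thus $\mu_{l-1}<0$, and the step ends with $p_{l-1}=0$.

In every step strictly between the two, $p_l=p_l'=s$ and $u_l\in[s,s+1]$. Thus $\Delta_l=0$, and level $l-1$ is free.

In the second step $0\le\Delta_l\le\frac18$, so
$$p_{l-1}+\tfrac58\le u_{l-1}+\mu_{l-1}\le p_{l-1}+\tfrac98 .$$
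The left inequality rules out $\mu_{l-1}<0$. Thus $\mu_{l-1}>0$ and $u_{l-1}=K$. The right inequality then shows that this step begins with $p_{l-1}\ge K-1\ge M$.

By induction, at least $(M/3)^{l-1}$ steps lie between the two. These intervals are disjoint for different $s$, and there are $\lfloor(M-1)/2\rfloor\ge M/3$ choices of $s$. ∎

*Proof of Theorem 1.* Multiplying all instances by $c$ and dividing $C$ by $c^2$ divides all iterates by $c$. So it suffices to treat $C\ge80d$, using the sample of Lemma 2. The same rescaling gives part 3.

The iterates lie in $P$ from $t=1$ on, and they terminate by Proposition 1. Lemma 3 gives $p(w^{(\infty)})=(K,\dots,K)$. Lemmas 2(b) and 4 give $p_d(w^{(t)})<M$ for $1\le t\le(M/3)^d$. This proves the lower bound. Part 2 follows from Lemma 2(d) and $\mathrm{pAUC}(0)=0$.

By Lemma 2(a), $J$ agrees near $w^{(\infty)}$ both with the final $\Phi_t$ and with $J_{Z(0)}$. Hence $w^{(\infty)}$ is a local minimizer of $J$ and the global minimizer of the convex function $J_{Z(0)}$. This proves part 1. ∎

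## 5 Lower Bound without Margin Ties

In Theorem 1, the waiting levels sit exactly on margins. This is usual for minimizers of hinge losses, but it means that the proof depends on exact solutions and on the rule $\ell_{ij}\ge0$ in the definition of $A(w)$. The next bound does not depend on that rule.

**Theorem 2.** *Let $d\ge2$, $k\ge3(d-1)$, $m\ge1$ and $C>0$. There is a sample in $\mathbb R^d$ on which CCCP and trimming, started at $0$, produce the same iterates and take at least*
$$\Big(\Big\lfloor\frac k{3(d-1)}\Big\rfloor+1\Big)^{d-1}$$
*iterations. No pair is ever on the margin, and $H_{j_\alpha}$ is differentiable at $w^{(t)}$ for all $t\ge1$.*

For a fixed range, the bound is $\Omega(n^{d-1})$ in fixed dimension. For $d=\lfloor k/3\rfloor+1$, it is $2^{\lfloor k/3\rfloor}$. When $m=1$, the objective is a regularized sum of ranked hinge losses, so the theorem also applies to the DC algorithm of [8] with exact inner solves.

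### 5.1 Switching Systems

A *switching system* in dimension $D$ is a finite set of switches $h$, each with a vector $g_h\in\mathbb Z^D$ and a threshold $b_h\in\mathbb Z+\frac12$. Its state is the set $I$ of switches that are on. It starts at $I_0=\emptyset$ and evolves by
$$I_{t+1}=\{h:g_h^\top\theta(I_t)>b_h\},\qquad\theta(I)=\sum_{h\in I}g_h .$$

**Lemma 5.** *For any system with $\kappa\le k$ switches, there is a sample in $\mathbb R^{D+1}$, with a designated negative for each switch, on which CCCP and trimming started at $0$ have the same iterates. The negative for $h$ belongs to $Z(w^{(t)})$ exactly when $h\in I_t$. For $t\ge1$, all $\ell_{ij}(w^{(t)})$ are positive and the scores in positions $j_\alpha$ and $j_\alpha+1$ differ. For rational $C$, the sample is computable in polynomial time.*

*Proof.* Put $B=1+\sum_h(\|g_h\|_1+|b_h|)$ and
$$x_h=\Big(g_h,-\frac{b_h}{2B}\Big),\qquad v=(0,2B),\qquad y(I)=v+\sum_{h\in I}x_h .$$
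The number $x_h^\top y(I)$ is within $\frac14$ of the half-integer $g_h^\top\theta(I)-b_h$, and so has the same sign. Also,
$$|x_h^\top y(I)|\le B^2+\tfrac14<3B^2\le v^\top y(I).$$

Take as negatives all $\pm x_h$, together with $j_\alpha-\kappa$ copies of $v$ and $n-j_\alpha-\kappa$ copies of $-v$. Designate $x_h$ for switch $h$. Put every positive at
$$x^+=\frac1\omega\Big((\kappa-\omega+2)v+\sum_hx_h\Big).$$
Let $Z_I$ consist of the copies of $v$, the $x_h$ with $h\in I$, and the $-x_h$ with $h\notin I$. List $Z_\emptyset$ first, so that $Z(0)=Z_\emptyset$. Finally, multiply all instances by $\varepsilon>0$. Choose $\varepsilon$ so that all $\ell_{ij}$ are positive at every point $w_I=(2m\varepsilon/\lambda)\,y(I)$. Polynomially many bits suffice, since the scores at these points scale as $\varepsilon^2$.

Suppose $Z(w^{(t)})=Z_I$ and all $\ell_{ij}(w^{(t)})>0$. Near $w_I$, the top $j_\beta$ negatives are the copies of $v$, all $\pm x_h$, and $\omega-\kappa$ copies of $-v$. So near $w_I$ both $\Phi_t$ and $J_{Z_I}$ have gradient
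$$\lambda w+m\varepsilon\Big((\kappa-\omega)v+\sum_hx_h-2\sum_{h\in I}x_h-\omega x^+\Big)=\lambda w-2m\varepsilon\,y(I).$$
This vanishes at $w_I$, so both methods move to $w_I$. By the estimates above, $w_I$ ranks $Z_{I'}$ strictly above the other negatives, where $I'$ is the successor of $I$. ∎

### 5.2 Timers

Write $\theta^*=\sum_hg_h$, and call the state with all switches on *full*. A system is a *timer* if it reaches the full state and, for all $h$,
$$g_h^\top\theta^*\ge1,\qquad -\tfrac12\le b_h<g_h^\top\theta^* .$$
The full state is then a fixed point. The *basic timer* with $R$ switches has $D=1$, $g_j=1$ and $b_j=j-\frac32$. It turns on switches $1,\dots,R$ in order, one per step.

**Lemma 6.** *Given a timer and an integer $M\ge1$, one can add one coordinate and $3M$ switches to obtain a timer in which the old switches run through their trajectory $M+1$ times. Between runs, they stay in the full state and then all turn off at once. The norm $\|\theta^*\|_1$ grows by a factor of $1+12M$.*

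*Proof.* Let $X=\|\theta^*\|^2$ and $\Gamma=4\|\theta^*\|_1$, so that $\Gamma^2\ge16X$. Extend the old vectors by a zero. For $j=1,\dots,3M$, add a switch with vector $(v_j\theta^*,\Gamma)$, where $v_j=1,-3,2$ for $j\equiv1,2,0\pmod 3$ respectively. Its threshold is
$$(j-1)\Gamma^2+X-\tfrac12\ \text{ if }j\equiv1,\qquad (j-1)\Gamma^2-6X-\tfrac12\ \text{ otherwise}.$$

Consider a state $(I,\nu)$ in which the old switches in $I$ and the first $\nu$ new switches are on. Their vectors sum to $(\theta(I)+V_\nu\theta^*,\nu\Gamma)$, where $V_\nu=0,1,-2$ for $\nu\equiv0,1,2$. The number $\theta^{*\top}\theta(I)$ lies in $[0,X]$, and is at most $X-1$ unless $I$ is full. The inner product seen by new switch $j$ is therefore
$$\nu\Gamma^2+v_j\big(\theta^{*\top}\theta(I)+V_\nu X\big)\in[\nu\Gamma^2-6X,\ \nu\Gamma^2+6X].$$
So switches $j\le\nu$ stay on, and switches $j\ge\nu+2$ stay off. Switch $\nu+1$, if it exists, turns on exactly when $\nu\not\equiv0$ or $I$ is full.

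When $\nu\equiv0$, the old switches follow their original rule. When $I$ is full and $\nu\equiv1$, they see $2\theta^*$ and stay on. When $I$ is full and $\nu\equiv2$, they see $-\theta^*$ and all turn off. For $i=0,\dots,M-1$, the trajectory is thus
$$(\emptyset,3i)\to\cdots\to(\text{full},3i)\to(\text{full},3i+1)\to(\text{full},3i+2)\to(\emptyset,3i+3).$$
One last run leads to the fixed point $(\text{full},3M)$.

The new total is $(\theta^*,3M\Gamma)$. Its inner product with each old vector is unchanged, and with each new vector it is at least $3\Gamma^2-3X\ge1$. The new thresholds are positive. So the new system is a timer. ∎

*Proof of Theorem 2.* Let $M=\lfloor k/(3(d-1))\rfloor$. Apply Lemma 6 to the basic timer with $3M$ switches, $d-2$ times in succession. The result has dimension $d-1$, has at most $k$ switches, and runs for at least $3M(M+1)^{d-2}\ge(M+1)^{d-1}$ steps. Now apply Lemma 5. ∎

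## 6 Hardness of Predicting the Output

One might hope to compute the limit of these methods without running them. This is harder than global minimization, unless NP equals PSPACE.

**Theorem 3.** *Fix rational $0<\alpha<\beta\le1$ and $C>0$. Given a rational sample and an index $j$, it is PSPACE-complete to decide whether $j\in Z(w^{(\infty)})$, for CCCP or trimming started at $0$. This holds even for $m=1$. In contrast, deciding whether $\min J$ is at most a given rational is in NP.*

*Proof.* We have
$$H_r(w)=\min_\tau\Big\{r\tau+\sum_j\Big(\sum_i(\ell_{ij}(w))_+-\tau\Big)_+\Big\}.$$
So each subproblem is a rational convex quadratic program whose size is polynomial in the input alone. Such programs can be solved exactly in polynomial time [18]. Both methods therefore run in polynomial space, and a set $Z$ is a certificate for the last problem.

**A hard problem.** Given a circuit for $F:\{0,1\}^s\to\{0,1\}^s$, it is PSPACE-hard to find the first bit of $F^{2^s}(0)$. To see this, let $F$ be the transition map of a polynomial-space machine, with the initial configuration encoded as $0$, halting configurations fixed, and the first bit recording acceptance.

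We may assume that the circuit has layers $V_0,\dots,V_\Lambda$ with $\Lambda\ge3$, and that each gate is an OR or a NOR of one or more distinct nodes of the previous layer. Identify the output layer $V_\Lambda$ with the input layer $V_0$.

**Gates.** Introduce a coordinate for each gate and each wire. Gate $a$ becomes a switch whose vector has a $1$ in its own coordinate and in those of its outgoing wires. On its incoming wires, it has $+1$ if it is an OR and $-1$ if it is a NOR. Thus $g_a^\top g_a=\deg(a)+1$. The inner product is $\pm1$ for gates joined by a wire, and $0$ for other pairs of gates.

Let $R=\Lambda+1$. For each *phase* $\nu=0,\dots,R$, define
$$b_a(\nu)=\begin{cases}\frac12\text{ for an OR},\ -\frac12\text{ for a NOR}&\text{if }1\le\nu\le\Lambda\text{ and }a\in V_\nu,\\ \frac12&\text{if }\nu\in\{0,R\}\text{ and }a\in V_0,\\ 2\deg(a)+\frac32&\text{otherwise.}\end{cases}$$
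Give gate $a$ the threshold $b_a(0)$.

**Clock.** On separate coordinates, take the basic timer with $R$ switches and apply Lemma 6 with $M=1$ a total of $s$ times. Its numbers have polynomially many bits. The phase is the number of basic switches that are on. It runs through $0,1,\dots,R$ exactly $2^s$ times and pauses only at $R$.

Give basic switch $j$ the additional integer entry $b_a(j-1)-b_a(j)$ in the coordinate of each gate $a$. In phase $\nu$, gate $a$ then has effective threshold $b_a(\nu)$. The added entries change the inner products seen by clock switches by at most a polynomial amount. Choose an odd integer $E$ such that $E^2/2$ exceeds this amount. Multiply the clock's original entries by $E$ and its thresholds by $E^2$. Its trajectory is then unaffected by the added entries.

**Simulation.** Suppose that in phase $\nu\in\{1,\dots,\Lambda\}$ only gates of $V_{\nu-1}$ are on. Since $\Lambda\ge3$, the only wires between this layer and $V_\nu$ are inputs of $V_\nu$. So after one step $V_\nu$ holds its correct values, and all other gates are off. In phases $0$ and $R$, the contents of $V_0$ are preserved and all other gates stay off.

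Each run of the basic timer therefore applies $F$ once. The system stops with $F^{2^s}(0)$ in $V_0$. Lemma 5, with $m=1$ and $n$ a large enough constant multiple of the number of switches, completes the reduction. ∎

## 7 Conclusion and Open Questions

In every fixed dimension, the DC algorithm for partial AUC can take a number of iterations proportional to the largest possible number of linearizations. This is the square of the bound for exhaustive search. Discarding the top ranked negatives at each step, instead of linearizing their losses, removes the squaring and uses the same convex solver. It does not remove the exponential dependence on the dimension.

Three gaps remain. Firstly, our bounds do not match when $d$ grows with $N$: in unrestricted dimension, they place the worst case for CCCP between $2^{\Omega(N)}$ and $2^{O(N\log N)}$. Secondly, we prove $\Omega(N^{2d})$ for the margin rule of [1], and only $\Omega(N^{d-1})$ for arbitrary margin rules. Finally, a factor of $N$ separates our bounds for trimming, whose iteration count is limited by the number of sets of $j_\alpha$ negatives that a hyperplane can cut off.

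## Appendix A: Proof of Lemma 2

We use the notation of Section 4. We write $o(1)$ for quantities that tend to zero with $\sigma$, uniformly on $P$, when the other parameters are fixed. Put $\rho=5K\sigma$.

### A.1 The Sample

**Wall instances.** For each level $l$ and each $b\in\{1,2\}$, form a group numbered $\gamma=2(l-1)+b$. Let $g=g_{l,b}$ and $c=\mathbf1^\top g\in\{1,3\}$. The group contains the positives
$$\Big(\gamma\rho-\frac{2ir\sigma_l}c\Big)e_1,\qquad0\le i<q,$$
and $c$ copies of each of the negatives
$$-\frac gc+\Big(\gamma\rho+\frac{(2j+b)\sigma_l}c\Big)e_1,\qquad0\le j<r.$$
Such a pair has $\ell=L_{l,s}/c$ with $s=2(ir+j)+b$. Counting copies, the pairs within these groups contribute each $(L_{l,s})_+$ exactly once.

There are at most $4dr\le j_\alpha$ wall negatives. Add negatives at the origin until there are $j_\alpha$ in total. List these $j_\alpha$ negatives first, so that they form $Z(0)$.

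**Stop instances.** Group $0$ contains $dq$ positives at the origin. For each $l$, it contains $24r$ copies of each of the negatives
$$-\frac{e_l+\delta e_{l+1}}{c_l^D},\qquad\frac{(K+1)\sigma_le_1-e_l+\delta e_{l+1}}{c_l^U},$$
where $c_l^D=\mathbf1^\top(e_l+\delta e_{l+1})$ and $c_l^U=\mathbf1^\top(e_l-\delta e_{l+1})$. Against a positive at the origin, these have $\ell=-D_l/c_l^D$ and $\ell=U_l/c_l^U$.

This uses $48dr\le\omega$ negatives. Add further copies of $-e_d$, the negative for $D_d$, until there are $\omega$ stop negatives. The pairs within group $0$ have total hinge loss
$$\sum_l\big[W_l^D(-D_l)_++W_l^U(U_l)_+\big],\qquad W_l^D,W_l^U\ge\frac{24dM}{1+\delta}\ge20dM.$$
Put the last $n-j_\beta$ negatives at $-2e_1$.

**Balancing and probe positives.** So far there are $3dq\le m/20$ positives. Add $m_0=\lfloor m/20\rfloor\ge m/40$ *balancing* positives at a point $y$ chosen below. The remaining positives, at least $0.9m$ of them, are *probes* at
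$$-e_1+10\big(e_d-e_1-\tfrac32M\sigma e_1\big).$$
Define
$$Q(w)=\frac\lambda2\|w\|^2+\sum_lW_l^UU_l(w)+\sum_{i\text{ balancing or probe}}\ \sum_{j\text{ stop}}\ell_{ij}(w).$$
Let $a_1=1+\delta/4$, and let $a_l=1-\delta/4$ for $l\ge2$. The point $y$ enters $\nabla Q$ through the term $-m_0\omega y$. We can therefore choose it so that $\nabla Q(\mathbf1)=-a$, which gives
$$\nabla Q(w)=\lambda z-a .$$

All other instances have bounded norm, and $\lambda\le m\omega/(80d)$. So $a$ and the other terms of $\nabla Q(\mathbf1)$ have total norm $O(m\omega)$. Hence $\|y\|$ is bounded by an absolute constant.

Every stop negative and every probe has coordinate sum $-1+o(1)$. Summing the coordinates of $\nabla Q(\mathbf 1)=-a$ gives
$$\lambda d-24d^2M-m_0\omega(1+\mathbf1^\top y)=-\mathbf1^\top a+o(1).$$
Since $\mathbf1^\top a\le2d$, it follows that $1+\mathbf1^\top y\le\lambda d/(m_0\omega)\le\frac12$. So $y$ has score at most $-\frac12+o(1)$ on $P$.

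### A.2 The Objective near $P$: Part (a)

Let $w\in P$. By Lemma 1, $w^\top x/w_1$ is within $2K\sigma$ of $\gamma\rho$ for each positive $x$ of group $\gamma\ge0$. The same holds for $(1+w^\top x)/w_1$ for each negative $x$ of group $\gamma$. Since $\rho=5K\sigma$, we obtain the following.

- The negatives of $Z(0)$ score strictly above the stop negatives, which score strictly above the rest.
- A positive of group $\gamma$ and a negative of group $\gamma'$ have $\ell>0$ if $\gamma'>\gamma$, and $\ell<0$ if $\gamma'<\gamma$.
- The negatives at the origin have $\ell>0$ against every positive.
- The balancing and probe positives have $\ell>0$ against each of the top $j_\beta$ negatives.

These strict inequalities persist on a neighborhood of $P$. There, using $(U)_+=U+(-U)_+$, we have
$$J=Q+\sum_l\big[W_l^D(-D_l)_++W_l^U(-U_l)_+\big],\qquad H_{j_\alpha}=\sum_{l,s}(L_{l,s})_++\text{an affine function}.\tag{3}$$
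This proves (a).

### A.3 One Step of CCCP: Parts (b) and (c)

Let $w^{(t)}\in P$ and $p=p(w^{(t)})$. Near $P$, equation (3) gives
$$\Phi_t=\Psi+\sum_l\big[W_l^D(-D_l)_++W_l^U(-U_l)_+\big],\qquad\Psi=Q+\sum_{l,s}\big[(L_{l,s})_+-\mathbb I(s>p_l)L_{l,s}\big].\tag{4}$$
At $w^{(0)}=0$, every pair with a negative in $Z(0)$ is selected. Then (4) holds with $p=0$, provided we add $-\ell_{ij}$ to $\Psi$ for each pair of a wall positive and a wall negative from a lower group.

**The next iterate lies in $P$.** In both cases $\Psi$ is convex. Each subgradient of $\Psi-Q$ is a combination of the vectors $\nabla\ell_{ij}$ for wall positives $i$ and wall negatives $j$, with coefficients in $[-1,1]$. There are $2dq$ wall positives, all of norm $o(1)$. In each coordinate, the absolute values of the wall negatives sum to at most $4r+o(1)$. So on $P$, each coordinate of a subgradient of $\Psi$ has absolute value at most $8dM+2\le10dM$.

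Let $w'$ minimize $\Psi$ over $P$. By the Karush–Kuhn–Tucker conditions, there are $\mu_l^U,\mu_l^D\ge0$, vanishing for inactive stops, such that
$$\sum_l\big(\mu_l^U\nabla U_l+\mu_l^D\nabla D_l\big)\in\partial\Psi(w').\tag{5}$$
Put $\mu_l=\mu_l^U-\mu_l^D$ and $\mu_0=0$. By Lemma 1, the two stops of a level are never both active, so $|\mu_l|=\mu_l^U+\mu_l^D$. Coordinate $l$ of the left side of (5) is
$$-\mu_l+\delta|\mu_{l-1}|+o(1)\|\mu\|_\infty .$$
Hence $\|\mu\|_\infty\le10dM+\frac12\|\mu\|_\infty$, that is, $\|\mu\|_\infty\le20dM$.

Each multiplier is thus at most the weight of its hinge in (4). It follows that $0\in\partial\Phi_t(w')$. As $\Phi_t$ is strongly convex on $\mathbb R^d$, we get $w^{(t+1)}=w'\in P$.

**The balance equation.** In the subgradient (5), write the contribution of $(L_{l,s})_+$ as $(1-\chi_{l,s})\nabla L_{l,s}$. Here $\chi_{l,s}\in[0,1]$ equals $1$ if $L_{l,s}(w')<0$ and $0$ if $L_{l,s}(w')>0$. Put $u_l=\sum_s\chi_{l,s}$.

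By Lemma 1, $\chi_{l,s}=1$ for $s\le p'_l$ and $\chi_{l,s}=0$ for $s\ge p'_l+2$. This gives (R1), and also $\sum_{s\text{ even}}\chi_{l,s}=\psi(u_l)$. The last sentence of Lemma 1 gives (R2).

When $w^{(t)}\in P$, the walls contribute
$$\sum_{l,s}\big(\chi_{l,s}-\mathbb I(s\le p_l)\big)(g_{l,s}-s\sigma_le_1)$$
to the subgradient. Coordinate $l$ of (5) therefore reads
$$-\mu_l+\delta|\mu_{l-1}|=-a_l+(u_l-p_l)+2\Delta_{l+1}+o(1).$$
This is (1) with $f_l=a_l+\delta|\mu_{l-1}|+o(1)$. Choose $\sigma$ so that the error term is at most $\delta/8$ in absolute value. Then (R3) follows from the choice of $a$. Since $\delta|\mu_{l-1}|\le20dM\delta\le\frac1{100}$, we also have $f_l\in[\frac78,\frac98]$. This proves (c).

In the step from $0$, each added term $-\ell_{ij}$ has a gradient whose coordinates are at least $-o(1)$. Coordinate $d$ of (5) then gives $u_d+\mu_d\le\frac98$. If $\mu_d<0$, then $p_d'=0$ by (R2). Otherwise $p'_d\le u_d\le\frac98$. This proves (b).

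### A.4 The Partial AUC: Part (d)

On $P$, positions $j_\alpha+1,\dots,j_\beta$ hold the stop negatives, which satisfy $|1+w^\top x|/w_1\le2K\sigma=4M\sigma$. For a probe $x$,
$$\frac{1+w^\top x}{w_1}=10\zeta_d-11\zeta_1-15M\sigma .$$
Since $d\ge2$, we have $|\zeta_1|\le\sigma/8$.

If $p_d<M$, then $L_{d,M}\ge0$, so $\zeta_d\le(M+\frac14)\sigma$. The displayed quantity is then at most $(4-5M)\sigma<-4M\sigma$. Every probe scores below every stop negative, and $\mathrm{pAUC}(w)\le0.1$.

If $p_d=K$, then $\zeta_d\ge(2M-\frac14)\sigma$. The displayed quantity is then at least $(5M-4)\sigma>4M\sigma$. Every probe scores above every stop negative, and $\mathrm{pAUC}(w)\ge0.9$. ∎
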